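# On Approximating the Weight Distribution of Individual Regular LDPC Codes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that approximates the weight distribution of an individual code from a regular LDPC ensemble with fixed degrees $3\le l<r$. For a fraction $1-o(1)$ of the codes of length $n$, it finds the number of codewords of weight $w$ to relative error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. This holds for all weights simultaneously, with two exceptions. We exclude windows of width $O(\ln n\,\ln(n/\epsilon))$ around the at most two weights where the average growth rate changes sign. For odd $r$ we also exclude an arbitrarily small linear range at the largest possible weight. The weights covered include those that contribute exponentially little to the weight enumerator at every positive argument. The method also applies to stopping sets under a second moment condition, which we verify on any compact range of sizes when $r$ is large.

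## 1 Introduction

Many bounds on the performance of a linear code start from its weight distribution. Let $N(G,w)$ be the number of codewords of weight $w$ in a code $G$ of length $n$. Approximating all these numbers within any factor would reveal the minimum distance. That problem is NP-hard [17], also for regular LDPC codes [12]. In contrast, the average of $N(G,w)$ over the $(l,r)$-regular ensemble is explicit [9, 13]. We write $W(\omega)$ for its exponential growth rate at $w=n\omega$. For $3\le l<r$, this rate changes sign at Gallager's distance $\omega_{\min}$ and at no more than one other point.

Rathi [15] studied how much this average says about an individual code; see also Barak and Burshtein [2]. Assuming a condition on a system of polynomial equations, he showed that when $W(\omega)>0$,

$$
\mathrm P\big(|N(G,n\omega)-\mathbb E N(G,n\omega)|\le\epsilon\,\mathbb E N(G,n\omega)\big)\ge 1-\frac{\delta(\omega,l,r)}{\epsilon^2}-o(1). \tag{1}
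$$

The constant $\delta$ is the limiting normalized variance. It does not decrease with $n$, so the average cannot in general give an accurate value for a specific code.

In this paper we construct estimates $N_D(G,w)$, $D=0,1,2,\dots$, of which the first is the ensemble average. The estimate $N_D$ depends on the subgraphs of $G$ with at most $D$ edges and can be computed in time $n^{O(1)}e^{O(D)}$. Fix $3\le l<r$. Put $\bar\omega=1$ if $r$ is even. If $r$ is odd, no codeword has weight above $(1-1/r)n$, and we fix any $\bar\omega<1-1/r$. We prove that there are constants $c,C>0$ such that

$$
\mathrm P\big(|N(G,w)-N_D(G,w)|\le\epsilon\,\mathbb E N(G,w)\big)\ge 1-\frac{Ce^{-cD}}{\epsilon^2} \tag{2}
$$

whenever $0<w\le\bar\omega n$, $1\le D\le n$ and $D\ln(en/D)\le c\,nW(w/n)$. Thus the constant in (1) can be made exponentially small. This leads to our main result. Let $d(w)$ be the minimum of $|w-nz|$ over the points $z$ where $W$ changes sign.

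**Theorem 1.1** [Weight Distribution of Individual Codes] Fix $3\le l<r$ and $\bar\omega$ as above. There are a constant $C$ and a deterministic algorithm which, given $G$, $w$ and $\epsilon\in(0,1)$, returns a number $\hat N$ in time $(n/\epsilon)^{O(1)}$. For a fraction $1-o(1)$ of the codes $G$ in the ensemble,

$$
|\hat N-N(G,w)|\le\epsilon\,N(G,w) \tag{3}
$$

holds simultaneously for all $w\le\bar\omega n$ and all $\epsilon$ such that $d(w)\ge C\ln n\,\ln(n/\epsilon)$. For any fixed $\zeta>0$, one can also obtain (3) for all $\epsilon$ and all $w\le\bar\omega n$ with $d(w)\ge\zeta n$. The exponent in the running time then depends on $\zeta$.

For example, let $r$ be even and fix $K$. For almost every code, all but $O(\ln^2 n)$ entries of the weight distribution can be found to relative error $n^{-K}$ in polynomial time.

The closest algorithmic results concern partition functions. Bencs et al. [4, 5] combined second moment estimates with Barvinok's interpolation method [3], for mean-field spin glasses and for the antiferromagnetic Ising model on random regular graphs. Chen, Wang and Zhang [7] gave polynomial-time approximation schemes for the hard-core model, the antiferromagnetic Potts model and colorings on random regular graphs, throughout the interior of the replica symmetric regime.

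The corresponding object for a code is the enumerator $\sum_wN(G,w)x^w$. Fourier inversion can recover a coefficient from approximate values of such a polynomial if its term carries an inverse polynomial share of the sum for some $x>0$, as in [10]. This fails at low weights. Let $\omega_c$ be the first maximizer of $W(\omega)/\omega$. For $\omega_{\min}<\omega<\omega_c$ and every $x>0$, the term of weight $n\omega$ is exponentially smaller than either the term of the zero word or the term of weight $n\omega_c$. For the $(3,6)$ ensemble this range is roughly $0.023<\omega<0.27$.

We therefore work at one weight and truncate the expansion of $N(G,w)$ in the Johnson scheme. Truncating a likelihood ratio by degree is familiar in statistical inference, where it has been related to overlap distributions [1]. Our main step shows that a nondegenerate second moment forces this expansion to converge geometrically. We evaluate the truncation with the connected subgraph technique of Patel and Regts [14]. To pass from (2) to a relative error we use small subgraph conditioning [11, 16], whose use for this problem was suggested in [15]. We also verify the second moment condition for all $3\le l<r$, so Theorem 1.1 is unconditional.

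The same argument approximates the number of stopping sets of a given size wherever their second moment condition holds. Theorem 5.1 states this and gives an explicit sufficient condition.

Section 2 defines the ensemble and the estimates. Section 3 bounds the error and the running time for a general check constraint. Sections 4 and 5 treat codewords and stopping sets, and Section 6 is a discussion. Two technical proofs are in the appendix.

## 2 Preliminaries

### 2.1 LDPC Ensembles

Let $l\ge2$, $r\ge3$, $k=r-1$ and $m=nl$, where $r$ divides $m$. The variable nodes partition their $m$ sockets into $n$ blocks of size $l$. The check nodes partition theirs into $m/r$ blocks of size $r$. A graph $G$ from the ensemble is given by a uniformly random permutation $\pi$ of $[m]$, which joins variable sockets to check sockets.

Fix a set $T\subseteq\{0,\dots,r\}$ containing $0$ and $2$. Let $Z(G,w)$ count the sets of $w$ variable nodes that are joined to each check node by a number of edges lying in $T$. Taking for $T$ the even numbers gives $N(G,w)$. Taking $T=\{0,2,3,\dots,r\}$ gives the number $S(G,w)$ of stopping sets.

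Let $\Omega_w$ be the family of subsets of $[m]$ of size $lw$. Let $\mathcal A_w\subseteq\Omega_w$ consist of the unions of variable blocks. Let $\mathcal B_w\subseteq\Omega_w$ consist of the sets whose intersection with each check block has size in $T$. Then

$$
Z(G,w)=|\pi\mathcal A_w\cap\mathcal B_w|,\qquad \mathbb EZ(G,w)=\frac{|\mathcal A_w||\mathcal B_w|}{|\Omega_w|}.
$$

We call $w$ *feasible* if $\mathcal B_w\neq\emptyset$, and then put $L_w=Z(G,w)/\mathbb EZ(G,w)$. Throughout, $\omega=w/n$.

### 2.2 Second Moment Method

Consider two feasible weights $w_i=n\omega_i$. The joint type $\rho$ of two sets in $\Omega_{w_1}\times\Omega_{w_2}$ is a law on $\{0,1\}^2$. It is determined by $\omega_1,\omega_2$ and the *centered overlap* $t=\rho_{11}-\omega_1\omega_2$. Let $p_{\mathcal A},p_{\mathcal B},p_\Omega$ be the laws of $t$ for independent uniform sets from the respective families. A random permutation sends a pair of sets to a uniform pair with the same overlap. Hence

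$$
\mathbb E[L_{w_1}L_{w_2}]=\sum_tp_{\mathcal A}(t)K(t),\qquad K(t):=\frac{p_{\mathcal B}(t)}{p_\Omega(t)}. \tag{4}
$$

Call a word of length $r$ *allowed* if its weight is in $T$, and put $\omega_{\max}=\max T/r$. For $0<\omega<\omega_{\max}$, let $H_T(\omega)$ be the largest entropy of a random allowed word of mean weight $r\omega$. It is attained by a law $Q_\omega(y)\propto x^{|y|}$ on the allowed words.

Similarly, let $H_T(\rho)$ be the largest entropy of a pair of allowed words with mean joint type $\rho$, or $-\infty$ if there is none. This function is concave and upper semicontinuous. With $H$ the entropy and $h$ the binary entropy, define

$$
I=h(\omega_1)+h(\omega_2)-H(\rho),\qquad J=H_T(\omega_1)+H_T(\omega_2)-H_T(\rho),
$$

$$
W(\omega)=\frac lrH_T(\omega)-(l-1)h(\omega),\qquad \Psi=\frac lrJ-(l-1)I .
$$

The summand in (4) has exponent $-\Psi$. We write $\Psi(\omega,t)$ when $\omega_1=\omega_2=\omega$, and primes on $I,J,\Psi$ denote derivatives in $t$.

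Fix a compact interval $\mathcal K\subset(0,\omega_{\max})$ and a constant $c_0>0$. We say that $\omega\in\mathcal K$ has *gap* $\gamma\in(0,1]$ if

$$
\Psi(\omega,t)\ge c_0\min(t^2,\gamma)\quad\text{for all }t. \tag{5}
$$

This is a quantitative form of the second moment condition in [15, Lemma 3.4]. The positive constants $c,C$ below may change from line to line. They depend only on $l,r,T,\mathcal K,c_0$, and in particular not on $\gamma$.

### 2.3 Truncation in the Johnson Scheme

We use the following standard facts [8]. The functions on $\Omega_w$ have an orthogonal decomposition $\bigoplus_jV_j$, where $0\le j\le\min(lw,m-lw)$. The space $V_0\oplus\dots\oplus V_D$ consists of the polynomials of degree at most $D$ in the membership indicators. The operator

$$
\mathcal Lf(y)=\frac1m\sum_{\text{transpositions }\tau}\big(f(y)-f(\tau y)\big)
$$

acts on $V_j$ as multiplication by $\kappa_j=j(m+1-j)/m\ge j/2$, and these eigenvalues are distinct.

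Let $P_D$ be the orthogonal projection onto the polynomials of degree at most $D$. Our estimate is

$$
Z_D(G,w)=\sum_{y\in\mathcal A_w}(P_D\mathbf 1_{\mathcal B_w})(\pi y).
$$

In particular $Z_0=\mathbb EZ$. For codewords we write $N_D$ in place of $Z_D$.

## 3 Moment Calculations for the Truncated Count

We need the saddle point estimate of [6] in a form where the amplitude is holomorphic. The proof is in the appendix.

**Lemma 3.1** [Analytic Saddle Point Method] Let $\mathcal T$ be a finite multiset in $\mathbb Z^d$ that contains $0$ and generates a lattice $\Lambda$ of rank $d$. Let $\mathcal H(z)$ be the largest entropy of a random element of $\mathcal T$ with mean $z$, and let $z_0$ be interior to the convex hull of $\mathcal T$. On a complex neighborhood $U$ of $z_0$, the function $\mathcal H$ is holomorphic, and there are holomorphic functions $a_M$ with the following properties. They converge uniformly to a function without zeros. For real $z\in U$ with $Mz\in\Lambda$, the number of $M$-tuples from $\mathcal T$ with sum $Mz$ is

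$$
M^{-d/2}e^{M\mathcal H(z)}\big(a_M(z)+O(e^{-cM})\big).
$$

We apply the lemma to single bits and to allowed words with $d=1$, and to pairs of these with $d=3$. For a pair, the coordinates are the two weights and the overlap. Let $q=\gcd T\in\{1,2\}$. The lattice for pairs of allowed words is $q\mathbb Z\times q\mathbb Z\times\mathbb Z$, since two words of weight $2$ can overlap in one or two places.

Consequently, for large $n$ and $\omega\in\mathcal K$, the weight $w$ is feasible exactly when $q$ divides $lw$. In that case $\mathbb EZ=e^{nW(\omega)+O(\ln n)}$. Put $\Phi=(l/r)J-lI$, so that $\Psi=I+\Phi$. The method of types gives, for all $t$,

$$
p_{\mathcal A}(t)\le n^Ce^{-nI},\qquad K(t)\le n^Ce^{-n\Phi}. \tag{6}
$$

By compactness there is $\eta>0$ such that, for every $\omega\in\mathcal K$, the following holds on the polydisc of radius $3\eta$ around $(\omega_1,\omega_2,t)=(\omega,\omega,0)$. The functions $I$ and $J$ are holomorphic, and at the real lattice points

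$$
p_{\mathcal A}(t)=n^{-1/2}e^{-nI}\big(\alpha_n+O(e^{-cn})\big),\qquad K(t)=e^{-n\Phi}\big(\beta_n+O(e^{-cn})\big), \tag{7}
$$

where $\alpha_n,\beta_n$ are holomorphic and uniformly bounded.

For real arguments, $I$ and $J$ are nonnegative and vanish at $t=0$. Both are therefore divisible by $t^2$, and we write $\Psi=t^2\psi$. If $\omega$ has any positive gap, then $\psi(\omega,\omega,0)\ge c_0$. After shrinking $\eta$, independently of the gap, we have

$$
\operatorname{Re}\psi\ge c_0/2 \tag{8}
$$

on the polydisc around $(\omega,\omega,0)$.

We now express the spectrum of $L_w$ through the overlap. Decompose $f=(|\Omega_w|/|\mathcal B_w|)\mathbf 1_{\mathcal B_w}$ as $\sum_jf_j$ with $f_j\in V_j$. Let $L_{w,j}(\pi)$ be the average of $f_j(\pi y)$ over $y\in\mathcal A_w$. Then

$$
L_w=\sum_jL_{w,j},\qquad Z_D/\mathbb EZ=\sum_{j\le D}L_{w,j}.
$$

The operator $F\mapsto m^{-1}\sum_\tau(F(\pi)-F(\tau\pi))$ on functions of $\pi$ is self-adjoint, and $L_{w,j}$ is an eigenfunction with eigenvalue $\kappa_j$. Hence the $L_{w,j}$ are orthogonal.

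For $y,y'\in\Omega_w$ with centered overlap $t$ we have $\mathbb E[f(\pi y)f(\pi y')]=K(t)$. The operator $\mathcal L$ commutes with permutations, so replacing the second $f$ by $\mathcal L^af$ amounts to applying $\mathcal L^a$ in the variable $y'$. Exactly $m^2\rho_{11}\rho_{00}$ transpositions lower $|y\cap y'|$ by one, and $m^2\rho_{01}^2$ raise it by one. Also $\rho_{11}\rho_{00}-\rho_{01}^2=t$. Thus $\mathcal L$ acts on functions of $t$ as

$$
\Delta F(t)=mt\big[F(t)-F(t-\tfrac1m)\big]-m\rho_{01}^2\big[F(t+\tfrac1m)-2F(t)+F(t-\tfrac1m)\big], \tag{9}
$$

where $\rho_{01}=\omega(1-\omega)-t$. For every integer $a\ge1$ we obtain

$$
\sum_j\kappa_j^a\,\mathbb EL_{w,j}^2=\sum_tp_{\mathcal A}(t)\,(\Delta^aK)(t). \tag{10}
$$

**Lemma 3.2** [Spectral Moments] There is $c_1>0$ with the following property. Let $w$ be feasible and let $\omega\in\mathcal K$ have gap $\gamma$. If $1\le a\le n$ and $a\ln(en/a)\le c_1\gamma n$, then the sum (10) is at most $(Ca)^a$.

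*Proof.* Take $c_1$ so small that $\sqrt{a/n}\le\eta/2$. Since $\rho_{11}\rho_{00}+\rho_{01}^2\le1/4$, every function $F$ on the possible overlaps satisfies

$$
|\Delta^aF(t)|\le m^a\max_{|t'-t|\le a/m}|F(t')|. \tag{11}
$$

First let $|t|>\eta$. For $t'$ as in (11), condition (5) gives $\Psi(\omega,t')\ge c\gamma$. The modulus of continuity of entropy gives $n|I(t)-I(t')|\le Ca\ln(en/a)$. By (6), these overlaps contribute at most

$$
n^Cm^a\exp\big(Ca\ln(en/a)-c\gamma n\big)\le a^a\exp\big(C'a\ln(en/a)-c\gamma n\big).
$$

Here we used $a\ln(en/a)\ge\ln n$. For small $c_1$ this bound is at most $a^a$.

Now let $|t|\le\eta$, and put $\tilde K=e^{-n\Phi}\beta_n$. Since $\Phi=O(t^2)$, we may take $\eta$ so small that $K-\tilde K=O(e^{-cn})$ on $[-2\eta,2\eta]$. By (11), this difference contributes at most $Cm^ae^{-cn}\le(Ca)^a$.

It remains to treat $\tilde K$. Set

$$
u=|t|+\sqrt{a/n},\qquad R=\frac1{nu}.
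$$

Then $aR\le\sqrt{a/n}$ and $1/m\le R/2$. On the disc $|z-t|\le aR$ we have $|z|\le u$ and $|\Phi'(z)|\le Cu$. Therefore $|\tilde K(z)|\le e^{-n\Phi(t)+Ca}$ on that disc.

Suppose that $F$ is holomorphic and bounded by $M$ on the disc of radius $(i+1)R$ around $t$, where $i<a$. On the disc of radius $(i+\frac12)R$, Cauchy's estimates give $|F'|\le2M/R$ and $|F''|\le8M/R^2$. By (9), on the disc of radius $iR$,

$$
|\Delta F|\le CM\Big(\frac uR+\frac1{mR^2}\Big)\le CMnu^2.
$$

Applying this $a$ times gives $|\Delta^a\tilde K(t)|\le e^{-n\Phi(t)}\big(C(nt^2+a)\big)^a$. By (7) and (8), the remaining part of (10) is at most

$$
Cn^{-1/2}\sum_te^{-c_0nt^2/2}\big(C(nt^2+a)\big)^a\le(C'a)^a\,n^{-1/2}\sum_te^{-c_0nt^2/4}.
$$

The support of $p_{\mathcal A}$ has spacing $1/n$, so the last sum is $O(\sqrt n)$. □

We call $D$ *admissible* for $w$ if $1\le D\le n$ and $D\ln(en/D)\le c_1\gamma n$, where $\gamma$ is the gap of $\omega$.

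**Lemma 3.3** [Truncation Error] If $w$ is feasible and $D$ is admissible for $w$, then

$$
\mathbb E\big(Z(G,w)-Z_D(G,w)\big)^2\le Ce^{-cD}\big(\mathbb EZ(G,w)\big)^2 .
$$

*Proof.* By orthogonality, the normalized error is $\sum_{j>D}\mathbb EL_{w,j}^2$. Since $\kappa_j\ge j/2$, Lemma 3.2 bounds it by $(2Ca/D)^a$ for every $1\le a\le D$. Take $a=\max(1,\lfloor D/(2eC)\rfloor)$. □

**Lemma 3.4** [Evaluation] For every $G$, $w$ and $D$, the number $Z_D(G,w)$ can be computed exactly in time $n^{O(1)}e^{O(D)}$.

*Proof.* We may assume $D\le\min(lw,m-lw)$, since from that value on $P_D$ is the identity. The function $P_D\mathbf 1_{\{y'\}}$ has degree at most $D$ and is invariant under the stabilizer of $y'$. Averaging over the stabilizer shows that it equals $R_D(|y\cap y'|)$ for a polynomial $R_D$ of degree at most $D$. This polynomial is found from the nonsingular linear system

$$
\sum_i\binom{lw}i\binom{m-lw}{lw-i}R_D(i)\,i^a=(lw)^a,\qquad0\le a\le D.
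$$

It therefore suffices to compute, for $a\le D$,

$$
\sum_{y\in\mathcal A_w,\,y'\in\mathcal B_w}\binom{|\pi y\cap y'|}a=\sum_{|F|=a}\#\{y:F\subseteq\pi y\}\cdot\#\{y':F\subseteq y'\}.
$$

Regard $F$ as a subset of the edge set $E$ of $G$. Suppose that it touches $v$ variable nodes, and that $n_d$ check nodes meet it in exactly $d$ edges. The two factors on the right are then

$$
\binom{n-v}{w-v}\qquad\text{and}\qquad\operatorname{Coeff}\Big(\prod_{d=0}^r\Big(\sum_{i\in T}\binom{r-d}{i-d}x^i\Big)^{n_d},\,x^{lw}\Big).
$$

So we only need the number of edge sets of size at most $D$ with each profile $(v,n_1,\dots,n_r)$.

For $E'\subseteq E$ define $\Xi_{E'}=\sum_{F\subseteq E'}u^{v}z_1^{n_1}\cdots z_r^{n_r}$, graded by $|F|=\sum_d dn_d$. We want $\Xi_E$ up to degree $D$. Following the idea of [14], we take formal logarithms and use Möbius inversion:

$$
\ln\Xi_E=\sum_{F\subseteq E}\varphi(F),\qquad\varphi(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\ln\Xi_{F'}.
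$$

The polynomial $\Xi$ is multiplicative over node-disjoint parts, so $\varphi(F)=0$ unless $F$ is connected. If each edge is marked by its own variable, $\varphi(F)$ retains exactly the monomials of $\ln\Xi_F$ that contain every edge of $F$. Hence all its terms have degree at least $|F|$.

Only connected sets of at most $D$ edges are therefore needed. As the degrees are bounded, there are $ne^{O(D)}$ of them, and they can be listed in time $n^{O(1)}e^{O(D)}$. Each $\varphi(F)$ is found up to degree $D$ by enumeration in time $e^{O(D)}$. We add these series and exponentiate. The truncated series have polynomially many coefficients, each of polynomial bit length. □

Lemma 3.3 measures the error against $\mathbb EZ$. For a relative error we need a lower bound on $L_w$ that holds for all weights at once. We first evaluate (4).

Let $\lambda=\lambda(\omega)$ be the correlation coefficient of two distinct coordinates under $Q_\omega$, and put $v=\omega(1-\omega)$. Under $Q_\omega\otimes Q_\omega$, the variable $r^{-1}\sum_i(y_i-\omega)(y_i'-\omega)$ has variance $v^2(1+k\lambda^2)/r$ and is uncorrelated with both weights. Therefore, at $t=0$,

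$$
I''=\frac1{v^2},\qquad J''=\frac r{v^2(1+k\lambda^2)},\qquad\Psi''=\frac{1-(l-1)k\lambda^2}{v^2(1+k\lambda^2)}.
$$

In particular, $(l-1)k\lambda^2\le1-c$ at every $\omega\in\mathcal K$ with a positive gap.

**Lemma 3.5** [Neighboring Weights] There is $C_1$ such that, uniformly over feasible $w,w'\in n\mathcal K$ with gaps at least $C_1\ln n/n$ and $|w-w'|\le2$,

$$
\mathbb EL_w^2=\big(1-(l-1)k\lambda^2\big)^{-1/2}+o(1),\qquad\mathbb E(L_w-L_{w'})^2=O(n^{-2}).
$$

*Proof.* Consider (4) with $w_1,w_2\in\{w,w'\}$. We first discard the terms with $|t|>\eta$. Let $\rho$ be such a joint type, with $\Psi$ finite. Mix it with a proportion $O(1/n)$ of a product type, with marginals in $(0,\omega_{\max})$, chosen so that both marginals of the mixture equal $\omega_1$. By concavity, $H_T(\rho)$ decreases by at most $O(1/n)$. The entropy $H(\rho)$ changes by $O(\ln n/n)$, and $t$ changes by $O(1/n)$. Applying (5) to the mixture gives $\Psi\ge(cC_1-C)\ln n/n$ at $\rho$. For large $C_1$, these terms sum to $O(n^{-2})$ by (6).

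For $w_1=w_2$, Lemma 3.1 gives Gaussian local limits for $p_{\mathcal A},p_{\mathcal B},p_\Omega$. In units of $v^2/m$ their variances are $l$, $1+k\lambda^2$ and $1$. By (7), (8) and dominated convergence, (4) is asymptotic to

$$
\big(l(1+k\lambda^2)\big)^{-1/2}\Big(\frac1l+\frac1{1+k\lambda^2}-1\Big)^{-1/2}.
$$

This is the first assertion.

For the second, consider the summand $n^{-1/2}e^{-nt^2\psi}\alpha_n\beta_n$ on $|t|\le\eta$. Its fourth derivative in $t$ is $O(n^{3/2}e^{-cnt^2})$. The Euler–Maclaurin formula with step $1/n$ gives

$$
\mathbb E[L_{w_1}L_{w_2}]=\Gamma_n(\omega_1,\omega_2)+O(n^{-2}),\qquad\Gamma_n=\sqrt n\int_{-\eta}^\eta e^{-nt^2\psi}\alpha_n\beta_n\,dt .
$$

By (8), $\Gamma_n$ is holomorphic and uniformly bounded on a polydisc of fixed radius around $(\omega,\omega)$. Its mixed second derivative is therefore bounded near that point. Up to $O(n^{-2})$, the quantity $\mathbb E(L_w-L_{w'})^2$ is a mixed second difference of $\Gamma_n$ with steps at most $2/n$. □

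The first formula identifies the constant in (1). For the $(3,6)$ ensemble at $\omega_{\min}$ we have $\lambda\approx0.1853$. This gives $1-\delta/0.95^2\approx0.7406$, in agreement with Table 1 of [15].

**Lemma 3.6** [Relative Error] Let $\mathcal K_n\subseteq\mathcal K$ be intervals whose points have gaps at least $C_1\ln n/n$. With probability $1-o(1)$, for all feasible $w\in n\mathcal K_n$ and all $D$ admissible for $w$,

$$
|Z(G,w)-Z_D(G,w)|\le n^2e^{-cD}Z(G,w).
$$

*Proof.* Apply Lemma 3.3 and Markov's inequality, and sum over $w$ and $D$. With a smaller $c$ we obtain $|Z-Z_D|\le ne^{-cD}\mathbb EZ$ for all these pairs, except with probability $O(1/n)$. It remains to show that $\min_wL_w\ge1/n$ with probability $1-o(1)$.

We use the following result of Janson [11, Theorem 1 and Lemma 1]. Suppose that counts $X_i$ converge jointly to independent Poisson variables $\tilde X_i$ with means $\theta_i$, and let $L\ge0$ have mean one. Suppose that, under the law with density $L$, the joint factorial moments of the $X_i$ converge to those of independent Poisson variables with means $\theta_i(1+\delta_i)$. If $\mathbb EL^2\to\exp(\sum_i\theta_i\delta_i^2)<\infty$, then $L$ converges in distribution to

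$$
L_\infty=\prod_i(1+\delta_i)^{\tilde X_i}e^{-\theta_i\delta_i}.
$$

Take feasible weights in $n\mathcal K_n$ with $w/n\to\omega$. Let $X_i$ count the cycles of length $2i$ in $G$, for $i\ge1$. These have the usual Poisson limits, with $\theta_i=((l-1)k)^i/(2i)$.

The law with density $L_w$ is obtained by choosing $y\in\mathcal A_w$ and $y'\in\mathcal B_w$ uniformly, and then choosing $\pi$ uniformly subject to $\pi y=y'$. The blocks of $y'$ are independent samples from $Q_{w/n}$ conditioned on an event of probability at least $n^{-C}$. Their empirical law therefore tends to $Q_\omega$.

Let $\mu=(1-\omega,\omega)$, and let $\Pi$ be the transition matrix between two coordinates under $Q_\omega$. Its eigenvalues are $1$ and $\lambda$. Asymptotically, there are $(l-1)m\mu_a$ ordered pairs of sockets at variable nodes of value $a$, and $km\mu_a\Pi_{aa'}$ ordered pairs at check nodes with values $a,a'$. A prescribed edge between sockets of value $a$ has probability asymptotic to $1/(m\mu_a)$. Multiplying around a cycle gives the limiting mean $\theta_i\operatorname{tr}\Pi^i=\theta_i(1+\lambda^i)$.

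The same count factorizes for disjoint cycles. Unions of distinct intersecting cycles have more edges than nodes and contribute $O(1/n)$. Thus the factorial moment condition holds with $\delta_i=\lambda^i$. Since

$$
\exp\Big(\sum_i\theta_i\lambda^{2i}\Big)=\big(1-(l-1)k\lambda^2\big)^{-1/2},
$$

Lemma 3.5 supplies the last hypothesis. Moreover $\lambda^2\le1/2$ and $(l-1)k\lambda^2\le1-c$, so

$$
\mathbb EL_\infty^{-4}\le\exp\sum_i\theta_i\big((1+\lambda^i)^{-4}-1+4\lambda^i\big)\le C .
$$

Passing to subsequences, we conclude that for each fixed $x\in(0,1)$,

$$
\sup_w\mathrm P(L_w\le2x)\le Cx^4+o(1). \tag{12}
$$

Finally, put $\mathcal E=n\sum(L_w-L_{w'})^2$, where the sum runs over consecutive feasible weights in $n\mathcal K_n$. Lemma 3.5 gives $\mathbb E\mathcal E\le C$, so $\mathcal E\le1/x$ except with probability at most $Cx$. By the Cauchy–Schwarz inequality, any two feasible weights in $n\mathcal K_n$ satisfy

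$$
|L_w-L_{w'}|^2\le\mathcal E\,|w-w'|/n.
$$

Choose $O(x^{-3})$ of these weights so that every other one is within $x^3n$ of a chosen one, and apply (12) to the chosen weights. This yields $\mathrm P(\min_wL_w\le x)\le Cx+o(1)$. Since $x$ is arbitrary, the claim follows. □

## 4 Moment Calculations for the Weight Distribution

In this section $T$ consists of the even numbers and $3\le l<r$, so $k\ge3$. We first record the shape of $W$; compare [9, 18].

**Lemma 4.1** [Zeros of the Growth Rate] The function $W$ has exactly one zero $\omega_{\min}$ in $(0,\frac12]$ and at most one in $(\frac12,\omega_{\max})$. These zeros are simple. For each $x>0$, the set $\{W\ge x\}$ is an interval.

*Proof.* Write the parameter of $Q_\omega$ as $(1-g)/(1+g)$. Then $g$ decreases with $\omega$ and vanishes at $\omega=\frac12$. We have $H_T'(\omega)=2r\operatorname{artanh}g$ and $h'(\omega)=2\operatorname{artanh}g+2\operatorname{artanh}g^k$. Hence

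$$
W'(\omega)=2\big(\operatorname{artanh}g-(l-1)\operatorname{artanh}g^k\big).
$$

Let $F(\tau)=2\operatorname{artanh}e^{-\tau}=\int_\tau^\infty du/\sinh u$. The function

$$
\frac{F(\tau)}{-\tau F'(\tau)}=\int_1^\infty\frac{\sinh\tau}{\sinh u\tau}\,du
$$

is strictly decreasing. It follows that $\operatorname{artanh}g^k/\operatorname{artanh}g$ increases strictly from $0$ to $1$ on $0<g<1$.

Thus $W'$ changes sign exactly once on $(0,\frac12)$, from negative to positive. Also $W(0+)=0$ and $W(\frac12)=(1-l/r)\ln2>0$. For even $r$, $W$ is symmetric about $\frac12$. For odd $r$, the formula above gives $W'<0$ on $(\frac12,\omega_{\max})$. All the assertions follow. □

We turn to $\Psi(\omega,t)$ for $0\le t<t_{\max}=\omega(1-\omega)$. These joint types are interior to the domain of $H_T$. The maximizing law on pairs of even words is therefore proportional to $\prod_iM(y_i,y_i')$ for a positive $2\times2$ matrix $M$. This matrix is unique up to scale, symmetric, and smooth in $t$.

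One coordinate of the pair has law $\rho\propto M\hat M$, where the product is entrywise and $\hat M$ is the $k$-fold convolution of $M$ on $\mathbb F_2^2$. Put

$$
1+X=\frac{M_{00}M_{11}}{M_{01}^2},\qquad1+\hat X=\frac{\hat M_{00}\hat M_{11}}{\hat M_{01}^2}.
$$

Differentiating the entropies gives $J'=r\ln(1+X)$ and $I'=\ln(1+X)+\ln(1+\hat X)$. Therefore

$$
\Psi'=\ln(1+X)-(l-1)\ln(1+\hat X). \tag{13}
$$

We have $X=0$ at $t=0$, and $dX/dt>0$ because $J''>0$. For $t>0$ we can thus scale $M$ so that, with $\mathsf s_j=\sinh jb$ and $\mathsf c_j=\cosh jb$,

$$
M=\begin{pmatrix}\mathsf c_1+g&\mathsf s_1\\ \mathsf s_1&\mathsf c_1-g\end{pmatrix},\qquad b>0,\quad|g|<1 .
$$

The Fourier coefficients of $M$ are proportional to $(e^b,g,g,e^{-b})$. So, up to scale, $\hat M$ has the same form with parameters $(kb,g^k)$. Consequently

$$
X=\frac{1-g^2}{\mathsf s_1^2},\qquad\hat X=\frac{1-g^{2k}}{\mathsf s_k^2},\qquad1-2\omega=\frac{g\mathsf c_k+g^k\mathsf c_1}{\mathsf c_r+g^r},\qquad\rho_{01}=\frac{\mathsf s_1\mathsf s_k}{2(\mathsf c_r+g^r)}. \tag{14}
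$$

**Lemma 4.2** [Monotonicity] For fixed $\omega\in(0,\omega_{\max})$, the ratio $\hat X/(\sqrt{1+X}-1)$ is strictly increasing on $0<t<t_{\max}$.

The proof is a calculation with (14) and is given in the appendix.

**Lemma 4.3** [Gap for Codewords] For every compact interval $\mathcal K\subset(0,\omega_{\max})$ there is $c_0>0$ such that each $\omega\in\mathcal K$ with $W(\omega)>0$ has gap $W(\omega)$.

*Proof.* Since $1-g^{2k}\le k(1-g^2)$ and $\mathsf s_k\ge k\mathsf s_1$, we have $\hat X\le X/k$. As $l-1<k$, equation (13) gives $\Psi''(\omega,0)>0$. By compactness there are $c_2>0$ and $\eta\in(0,1)$ such that $\Psi(\omega,t)\ge c_2t^2$ for $|t|\le\eta$ and all $\omega$ in a neighborhood of $\mathcal K$.

Next consider positive $t$. By concavity of $u^{2/(l-1)}$, the ratio $((1+X)^{1/(l-1)}-1)/(\sqrt{1+X}-1)$ is nonincreasing in $X$. Lemma 4.2 then shows that $\hat X/((1+X)^{1/(l-1)}-1)$ is strictly increasing in $t$. By (13), $\Psi'$ changes sign at most once, from positive to negative. The function $\Psi$ is continuous on $[0,t_{\max}]$. At $t_{\max}$ the two words coincide, so $\Psi(\omega,t_{\max})=W(\omega)$. Hence

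$$
\Psi(\omega,t)\ge\gamma_1(\omega):=\min\big(c_2\eta^2/4,\,W(\omega)\big)\qquad\text{for }t\ge\eta/2. \tag{15}
$$

For negative $t$ we use positive definiteness. The centered overlaps $n^{-1}\langle x-\omega\mathbf 1,x'-\omega\mathbf 1\rangle$ of the codewords of weight $w$ form a Gram matrix. Its entrywise powers are positive semidefinite. Summing their entries and taking expectations gives

$$
\sum_tt^jp_{\mathcal A}(t)K(t)\ge0\qquad\text{for every integer }j\ge1. \tag{16}
$$

Fix $t\le-\eta$ with $\Psi(\omega,t)$ finite. Take a maximizing law for $H_T(\rho)$ that is symmetric in the two words. Approximate it by symmetric empirical laws on $m/r$ blocks in which every count is a multiple of $l$. Along a subsequence of lengths this produces feasible weights $n\omega_n$ and overlaps $t_n$, with $\omega_n\to\omega$, $t_n\to t$ and

$$
p_{\mathcal A}(t_n)K(t_n)\ge e^{-n\Psi(\omega,t)+o(n)}.
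$$

Apply (16) with odd $j\sim\theta n$, where $\theta=\gamma_1(\omega)/\ln(2/\eta)$. By (6) and (15), the positive terms sum to at most

$$
n^C\max\big((\eta/2)^j,\,e^{-n\gamma_1(\omega_n)}\big)=e^{-n\gamma_1(\omega)+o(n)}.
$$

The negative term at $t_n$ cannot exceed this in absolute value. Therefore $\theta\ln\eta-\Psi(\omega,t)\le-\gamma_1(\omega)$, which says that $\Psi(\omega,t)\ge\theta\ln2$. Since $W\le\ln2$, both $\gamma_1(\omega)$ and $\theta$ are at least a constant multiple of $W(\omega)$. This proves (5) with $\gamma=W(\omega)$. □

By Lemma 4.1, the points $\omega\le\bar\omega$ with $W(\omega)>0$ lie in a compact subinterval of $(0,\omega_{\max})$. Inequality (2) therefore follows from Lemmas 3.3 and 4.3.

*Proof of Theorem 1.1.* The algorithm returns $1$ if $w=0$, or if $w=n$ and $r$ is even. Otherwise it computes $\mathbb EN(G,w)$ and returns $0$ if this is less than $1$. In the remaining case it returns $N_D(G,w)$ with $D=\lceil C_2\ln(n/\epsilon)\rceil$, where $C_2$ is a large constant. Lemma 3.4 gives the running time.

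We first dispose of small weights. Let $p(x)=((1+x)^r+(1-x)^r)/2$. Taking $x=\sqrt{w/n}$ in the bound $|\mathcal B_w|\le p(x)^{m/r}x^{-lw}$ gives

$$
\mathbb EN(G,w)\le\big(C(w/n)^{l/2-1}\big)^w .
$$

For a small constant $\omega_*>0$, these bounds sum to $o(1)$ over $1\le w\le\omega_*n$. The output $0$ is thus correct for all these weights with probability $1-o(1)$. For even $r$ the same holds at the other end, because $N(G,w)=N(G,n-w)$. Infeasible weights are always answered correctly.

The remaining values of $\omega$ lie in a compact interval $\mathcal K\subset(0,\omega_{\max})$. There $n|W(\omega)|\ge c\,d(w)$ by Lemma 4.1. Assume $d(w)\ge C\ln n\,\ln(n/\epsilon)$.

If $W(\omega)<0$, then $\mathbb EN(G,w)\le n^{-2}$ for large $n$. With probability $1-o(1)$, the output $0$ is correct for all such $w$.

If $W(\omega)>0$, then $\mathbb EN(G,w)\ge1$, and $\omega$ has gap $W(\omega)\ge c\,d(w)/n$ by Lemma 4.3. For $C$ large in terms of $C_2$, the chosen $D$ is admissible. Apply Lemma 3.6 to the interval $\mathcal K_n=\{\omega\in\mathcal K:W(\omega)\ge C_1\ln n/n\}$. The relative error is at most $n^2e^{-cD}\le\epsilon$, simultaneously for all these $w$ and $\epsilon$.

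Finally, suppose that $d(w)\ge\zeta n$ and $W(\omega)>0$. The chosen $D$ can then fail to be admissible only if $D\ge c(\zeta)n$. In that case we enumerate all $2^n$ words, which takes time $(n/\epsilon)^{O_\zeta(1)}$. □

## 5 Moment Calculations for the Stopping Set Distribution

We now take $T=\{0,2,3,\dots,r\}$ and write $s=w/n$ for the relative size. Let $\chi^2(s)$ be the chi-square divergence of $Q_s$ from the law of $r$ independent Bernoulli$(s)$ bits.

**Theorem 5.1** [Stopping Sets of Individual Codes] Let $l\ge2$ and $r\ge3$, and let $\mathcal K\subset(0,1)$ be a compact interval. Suppose that for every $s\in\mathcal K$,

$$
\Psi''(s,0)>0\qquad\text{and}\qquad\Psi(s,t)>0\ \text{ for }t\ne0. \tag{17}
$$

Then there is a deterministic algorithm with running time $(n/\epsilon)^{O(1)}$ which, for a fraction $1-o(1)$ of the graphs, approximates $S(G,w)$ to relative error $\epsilon$ for all $w\in n\mathcal K$ and all $\epsilon\in(0,1)$. Condition (17) holds whenever

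$$
\frac lr\chi^2(s)<s\ln\frac1s-s(1-s). \tag{18}
$$

In particular, for any given $\mathcal K$ it holds for all $2\le l\le r$ once $r$ is large enough.

*Proof.* The function $\Psi$ is analytic near $t=0$ and lower semicontinuous everywhere. By compactness, (17) gives a fixed gap on $\mathcal K$. We return $Z_D$ with $D=\lceil C_2\ln(n/\epsilon)\rceil$ if this $D$ is admissible. Otherwise $D\ge cn$, and we count by enumeration. Lemmas 3.4 and 3.6 give the first assertion.

For the second, let $\mu=(1-s,s)$, $\phi(y)=(y-s)/\sqrt{s(1-s)}$ and $x=t/(s(1-s))\in[-1,1]$. Define

$$
F(y,y')=\prod_i\frac{\rho(y_i,y_i')}{\mu(y_i)\mu(y_i')}=\prod_i\big(1+x\phi(y_i)\phi(y_i')\big).
$$

The quantity $J$ is the least relative entropy with respect to $Q_s\otimes Q_s$ among laws with mean joint type $\rho$. Under any such law, $\ln F$ has mean $rI$. The variational inequality for relative entropy gives $J\ge rI-\ln\mathbb E_{Q_s\otimes Q_s}F$. In the expansion of $F$ the linear terms have mean zero, so Parseval's identity gives

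$$
\mathbb E_{Q_s\otimes Q_s}F=\sum_{A\subseteq[r]}x^{|A|}\Big(\mathbb E_{Q_s}\prod_{i\in A}\phi(y_i)\Big)^2\le1+x^2\chi^2(s).
$$

Hence $\Psi\ge I-(l/r)x^2\chi^2(s)$.

Let $f(z)=z\ln z-z+1\ge0$. Then $I=\sum_{a,a'}\mu_a\mu_{a'}f(\rho_{aa'}/\mu_a\mu_{a'})$, and $f(1+u)/u^2$ decreases in $u$. Keeping only the term $a=a'=1$ yields

$$
I\ge s^2f\Big(1+x\frac{1-s}s\Big)\ge x^2s^2f(1/s)=x^2\Big(s\ln\frac1s-s(1-s)\Big).
$$

Thus (18) implies (17).

Finally, $Q_s$ is the law of $r$ Bernoulli$(p)$ bits conditioned on their sum not being $1$, where

$$
s=\frac{p-p(1-p)^{r-1}}{1-rp(1-p)^{r-1}}.
$$

The right side increases with $p$, so $p-s$ is exponentially small in $r$, uniformly on $\mathcal K$. Therefore

$$
1+\chi^2(s)\le\frac{\big(1+(p-s)^2/(s(1-s))\big)^r}{\big(1-rp(1-p)^{r-1}\big)^2}\longrightarrow1 .
$$

The right side of (18) is bounded away from zero on $\mathcal K$, which proves the last assertion. □

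## 6 Discussion

The variance computed in [15] is a feature of the code that can be calculated. Up to an error exponentially small in $D$, it is accounted for by the degree profiles of the subgraphs with at most $D$ edges. This remains true close to the minimum distance, although the algorithm never exhibits a codeword. Theorems 1.1 and 5.1 also hold for graphs without multiple edges, or with any fixed lower bound on the girth, since these events have probability bounded away from zero.

The results have several limits. The exponent in the running time depends on the degrees, and we have not estimated it. The algorithm does not certify that its input is one of the good graphs. For odd $r$, our estimates are not uniform as $\omega\to1-1/r$. For stopping sets, we do not claim that (17) holds at every size with positive average growth rate.

It remains open how far the excluded window around $n\omega_{\min}$ can be narrowed. Removing it altogether would give a polynomial-time algorithm for the exact minimum distance of almost every regular LDPC code.

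## References

[1] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, *The Franz–Parisi criterion and computational trade-offs in high dimensional statistics*, NeurIPS 2022.

[2] O. Barak and D. Burshtein, *Lower bounds on the error rate of LDPC code ensembles*, IEEE Trans. Inform. Theory 53 (2007).

[3] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[4] F. Bencs et al., *On zeros and algorithms for disordered systems: mean-field spin glasses*, arXiv:2507.15616.

[5] F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts, *On zeros and algorithms for disordered systems II: the antiferromagnetic Ising model up to Kesten–Stigum*, arXiv:2610.40598.

[6] E. A. Bender and L. B. Richmond, *Central and local limit theorems applied to asymptotic enumeration II: multivariate generating functions*, J. Combin. Theory Ser. A 34 (1983), 255–265.

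[7] Z. Chen, C. Wang and X. Zhang, *Zero-freeness for random regular graphs up to the replica symmetry breaking threshold*, arXiv:2610.40510.

[8] P. Delsarte, *An algebraic approach to the association schemes of coding theory*, Philips Res. Rep. Suppl. 10 (1973).

[9] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[10] V. Jain, W. Perkins, A. Sah and M. Sawhney, *Approximate counting and sampling via local central limit theorems*, STOC 2022.

[11] S. Janson, *Random regular graphs: asymptotic distributions and contiguity*, Combin. Probab. Comput. 4 (1995), 369–405.

[12] C. Jia, Q. Peng, K. Liu, G. Wang and G. Yan, *On the intractability of the minimum distance problem for regular LDPC codes*, arXiv:2606.23161.

[13] S. Litsyn and V. Shevelev, *On ensembles of low-density parity-check codes: asymptotic distance distributions*, IEEE Trans. Inform. Theory 48 (2002).

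[14] V. Patel and G. Regts, *Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials*, SIAM J. Comput. 46 (2017).

[15] V. Rathi, *On the asymptotic weight and stopping set distribution of regular LDPC ensembles*, IEEE Trans. Inform. Theory 52 (2006), 4212–4218; arXiv:cs/0512066.

[16] R. W. Robinson and N. C. Wormald, *Almost all regular graphs are Hamiltonian*, Random Structures Algorithms 5 (1994), 363–374.

[17] A. Vardy, *The intractability of computing the minimum distance of a code*, IEEE Trans. Inform. Theory 43 (1997), 1757–1766.

[18] S. Yang, T. Honold, Y. Chen, Z. Zhang and P. Qiu, *Weight distributions of regular low-density parity-check codes over finite fields*, arXiv:1010.2030.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

Let $F(s)=\ln\sum_{v\in\mathcal T}e^{s\cdot v}$. Its Hessian is positive definite at real $s$. Hence $\nabla F(s)=z$ has a holomorphic solution $s=s(z)$ near $z_0$, which is real for real $z$, and $\mathcal H(z)=F(s)-s\cdot z$. Let $\mathbb T=\mathbb R^d/2\pi\Lambda^*$, where $\Lambda^*$ is the dual lattice. By Fourier inversion, the required count is

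$$
\frac{e^{M\mathcal H(z)}}{\operatorname{vol}\mathbb T}\int_{\mathbb T}\left(\frac{\sum_ve^{(s+i\phi)\cdot v}}{\sum_ve^{s\cdot v}}\right)^Me^{-iM\phi\cdot z}\,d\phi .
$$

For real $z$, the quotient has modulus less than one except at $\phi=0$. The region outside a small fixed ball $B$ around $0$ therefore contributes $O(e^{-cM})$ to the integral, uniformly for real $z$ near $z_0$. For complex $z$ define

$$
a_M(z)=\frac{M^{d/2}}{\operatorname{vol}\mathbb T}\int_B\exp\Big(M\big[F(s+i\phi)-F(s)-i\phi\cdot z\big]\Big)\,d\phi .
$$

This function is holomorphic. The bracket equals $-\frac12\phi^TF''(s)\phi+O(|\phi|^3)$. If $B$ and $U$ are small, its real part is at most $-c|\phi|^2$ for all $z\in U$. Rescaling $\phi$ by $M^{-1/2}$ shows that $a_M$ converges uniformly on $U$ to $(2\pi)^{d/2}(\det F''(s))^{-1/2}/\operatorname{vol}\mathbb T$. □

### 7.2 Proof of Lemma 4.2

*The curve of constant weight.* We differentiate the third equation of (14) at fixed $\omega$ and simplify with the addition formulas, using $r=k+1$. The result is $A\,dg=gB\,db$, where

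$$
A=U\mathsf s_r+V\mathsf c_1+Y\mathsf c_k,\qquad B=U\mathsf c_r+V\mathsf s_1+Y\mathsf s_k+k\mathsf s_1+g^{k-1}\mathsf s_k,
$$

$$
U=\mathsf s_k+kg^{k-1}\mathsf s_1,\qquad V=1-g^{2k},\qquad Y=kg^{k-1}(1-g^2).
$$

The arithmetic–geometric mean inequality, applied to $\sum_{i<k}g^{2i}$, gives $V\ge|Y|$.

We claim that $A>0$. This is clear if $g^{k-1}\ge0$. Otherwise put $a=|g|^{k-1}$. Then $U\ge(1-a)\mathsf s_k$ and $1-a\ge a\ln(1/a)\ge\frac{k-1}{2k}|Y|$. Also

$$
\mathsf c_k-\mathsf c_1=2\sinh\frac{rb}2\,\sinh\frac{(k-1)b}2<\frac{k-1}{2k}\,\mathsf s_r\mathsf s_k .
$$

Hence $U\mathsf s_r>|Y|(\mathsf c_k-\mathsf c_1)\ge-(V\mathsf c_1+Y\mathsf c_k)$, which proves the claim.

Put $f=\tanh(rb/2)$ and $\xi=B/A$. Since $\mathsf s_r/f=1+\mathsf c_r$, we have

$$
\frac Af-B=(1-g^{k-1})(\mathsf s_k-k\mathsf s_1)+(V+Y)\frac{\cosh((k-1)b/2)}{\sinh(rb/2)}\ge0 .
$$

Therefore $\xi\le1/f$.

If $db/dt$ vanished somewhere, then so would $dg/dt$ and $dX/dt$, which is impossible. As $t\to t_{\max}$ we have $\rho_{01}\to0$, and by (14) this forces $b\to0$. Thus $db/dt<0$, and we may use $-b$ as the parameter of the curve.

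*Reduction to one inequality.* Put $a_j=jg^{2j}/(1-g^{2j})$. By (14),

$$
\frac12\frac{d\ln X}{d(-b)}=a_1\xi+\coth b>0,\qquad\frac12\frac{d\ln\hat X}{d(-b)}=a_k\xi+k\coth kb .
$$

Define

$$
P=\frac{k-1}2,\qquad p=a_1-a_k=\frac{\sum_{i<k}ig^{2i}}{\sum_{i<k}g^{2i}}\in[0,P],
$$

$$
\sigma=k\coth kb-\coth b>0,\qquad\nu=\frac{\sqrt{1+X}-1}{\sqrt{1+X}+1}\in(0,1).
$$

Since $d\ln(\sqrt{1+X}-1)=d\ln X/(1+\nu)$, we must prove

$$
(1+\nu)(a_k\xi+k\coth kb)>a_1\xi+\coth b. \tag{19}
$$

If $\xi\le0$ or $g=0$, then $a_k\xi+k\coth kb>a_1\xi+\coth b>0$, and (19) follows. So assume $\xi>0$ and $g\ne0$. Inequality (19) reads $(p-\nu a_k)\xi<\sigma+\nu k\coth kb$. Concavity of $\tanh$ gives $fk\coth kb\ge r/2$. As $\xi\le1/f$, it is enough to show that

$$
p-\nu\Big(a_k+\frac r2\Big)<\sigma f. \tag{20}
$$

*The left side of (20).* Write $|g|=e^{-\tau}$ and $x=k\tau$. Using $a_j=j(\coth j\tau-1)/2$ and $\coth\tau-1\le1/\tau$, we get

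$$
a_k+\frac r2-p-\frac1{2(1-g^2)}=k\coth k\tau-\frac34(\coth\tau-1)-\frac k2\ge k\Big(\coth x-\frac3{4x}-\frac12\Big).
$$

The right side is nonnegative. Indeed, $\sinh x\le xe^{x^2/6}$ gives $x^2\coth^2x\ge1+2x^2/3$, while the Cauchy–Schwarz inequality gives $(\frac34+\frac x2)^2\le\frac{15}{16}(1+2x^2/3)$.

Now put $z=1/\big(\mathsf s_1(1+\sqrt{1+X})\big)$, so that $1-\nu=2\mathsf s_1z$ and $\nu=(1-g^2)z^2$. The left side of (20) equals $(1-\nu)p-\nu(a_k+r/2-p)$. It is at most $P$. It is also at most

$$
2P\mathsf s_1z-\frac{z^2}2\le2P^2\mathsf s_1^2 .
$$

It therefore remains to prove

$$
\sigma f>P\min\big(1,(k-1)\mathsf s_1^2\big). \tag{21}
$$

*The right side of (20).* The product $\sigma f$ increases with $b$, because $d\sigma/db=\mathsf s_1^{-2}-k^2\mathsf s_k^{-2}>0$. On the other hand, factoring the Chebyshev polynomial $\mathsf s_k/\mathsf s_1$ gives

$$
\frac\sigma{\mathsf s_1}=\sum_{j=1}^{k-1}\frac1{\mathsf c_1-\cos(j\pi/k)},
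$$

which decreases with $b$. So does $f/\mathsf s_1$, and hence so does $\sigma f/\mathsf s_1^2$. It thus suffices to check (21) at the point $\mathsf s_1^2=1/(k-1)$.

At that point $\coth b=\sqrt k$, so $\sigma>k-\sqrt k$. Also $\sinh(rb/2)\ge(k+1)/(2\sqrt{k-1})\ge\sqrt2$, so $f\ge\sqrt{2/3}$. Since $k\ge3$,

$$
\frac{\sigma f}{k-1}>\frac{\sqrt k}{\sqrt k+1}\sqrt{\frac23}\ge\frac{\sqrt2}{\sqrt3+1}>\frac12 .
$$

This proves (21), and with it the lemma. □
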